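\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{informal}[theorem]{Theorem (informal version)}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\act}{act}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Curvature determines how many ReLU neurons must fire}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many neurons of a ReLU network must fire on each input in order to
approximate functions on a $d$-dimensional manifold in $\R^m$ to accuracy
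$\epsilon$. If the second fundamental form is definite in some normal direction
at every point, a number independent of $\epsilon$ suffices, at bounded depth
and with the usual $O(\epsilon^{-d/s})$ weights for smoothness $s$. If this
condition fails on an open set, every network with $L$ hidden layers that
approximates $|x|^2$ fires $\Omega(\epsilon^{-1/(2L)})$ neurons on average,
whatever its width and weights, and this order is attained. For data normalized
to a sphere, two hidden layers with $O(d\log d)$ firing neurons are universal.
\end{abstract}

\section{Introduction}

In large trained networks, only a small fraction of the ReLU neurons have a
nonzero output on any given input \cite{lazy}. This \emph{activation sparsity}
is of practical interest, because a silent neuron sends nothing to the next
layer. It differs from sparsity of the weights, since the set of firing neurons
changes with the input.

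How much a network can express under this constraint is not well understood.
Awasthi, Dikkala, Kamath and Meka \cite{adkm}, who began the learning theory of
such networks, work on the Boolean cube. They point out that sparsity appears
harder to reconcile with expressiveness for continuous inputs, and suggest that
non-standard distributions are likely needed to obtain a rich class of functions
that are sparse everywhere on the domain. This leaves two questions: (1) on which
continuous domains can networks with a bounded number of firing neurons
approximate every function, and (2) how fast must that number grow on the other
domains?

\subsection{The contribution of this work}

We answer both questions for smooth manifolds. Call a point of a manifold
\emph{convex} if the second fundamental form at that point is definite in some
normal direction.

\begin{informal}
Let $\Gamma\subset\R^m$ be a compact smooth $d$-dimensional manifold.
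\begin{itemize}
\item If all points of $\Gamma$ are convex, every function of smoothness $s$ is
$\epsilon$-approximated by a network of bounded depth with $O(\epsilon^{-d/s})$
weights, in which $O(1)$ neurons fire on each input.
\item If some nonempty open subset of $\Gamma$ has no convex point, the number of
firing neurons needed to $\epsilon$-approximate $|x|^2$ with $L$ hidden layers is
$\Theta(\epsilon^{-1/(2L)})$. For layered networks of unrestricted depth it is
$\Theta(\log(1/\epsilon))$.
\end{itemize}
\end{informal}

Thus a sphere in $\R^3$ needs a bounded number of firing neurons, while any torus
in $\R^3$ needs polynomially many at every fixed depth. Both statements are local.
Together they decide question (1) near every point of every smooth manifold,
except on the boundary of the set of convex points, which is nowhere dense.

Every point of a submanifold of a sphere is convex. In that case we show that
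$O(d\log d)$ firing neurons suffice, with an absolute constant, and that $d$ are
necessary on $S^d$. Consequently, a single normalization of the input can lower
the number of firing neurons from a power of $1/\epsilon$ to a constant.

\subsection{The structure of this manuscript}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim}
collects definitions and cited results. Section~\ref{sec:upper} builds the
networks. Section~\ref{sec:lower} shows that, in the absence of convex points,
sparse firing forces long linear pieces. The main theorems are stated and proved
in Section~\ref{sec:main}, and Section~\ref{sec:concl} lists what remains open.

\subsection{Notation}

$M\subset\R^m$ is a $C^\infty$ embedded manifold of dimension $d\ge1$ without
boundary, and $\Gamma$ is a compact subset of $M$. This includes closed manifolds
and cubes. We write $\sigma(t)=\max\{t,0\}$ and $q(x)=|x|^2$. For $s>0$, $\cH^s$
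is the set of functions on $\R^m$ whose partial derivatives of orders
$0,\dots,\lceil s\rceil-1$ are bounded by $1$, those of the top order being
H\"older with exponent $s-\lceil s\rceil+1$ and constant $1$. We put
$\alpha=\min\{s,2\}$. Positive constants $c,C$, and those implied by $O(\cdot)$,
may change from line to line. They may depend on $M$, $\Gamma$, $s$ and the input
distribution, but not on $\epsilon$, on the target in $\cH^s$ or on the network.

\section{Related work}\label{sec:related}

Approximation theory usually measures a network by its size. On a cube, functions
of smoothness $s$ are approximated with about $\epsilon^{-d/s}$ weights
\cite{yarotsky,pv}. Shaham, Cloninger and Coifman \cite{scc} obtained this rate on
manifolds for $s=2$, and \cite{chen,sh} treat general $s$. We use the device of
\cite{scc} for separating a chart from the rest of the manifold by a sum of
univariate ReLU functions of the tangent and normal coordinates. The local bumps
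in these constructions arise by cancellation between neurons that fire on large
half-spaces, so they do not give bounded activity. The lower bounds for smooth
functions at fixed depth in \cite{yarotsky,pv} count linear pieces along a line
segment in terms of the total size. Our lower bounds allow unlimited size, and the
manifold need not contain a segment.

The number of firing gates was introduced as a complexity measure for threshold
circuits by Uchizawa, Douglas and Maass \cite{udm}; see \cite{ut} for lower bounds
on Boolean functions. Awasthi et al.\ \cite{adkm} study one hidden ReLU layer on
the Boolean cube, and show that quadratic features allow parities to be computed
with one firing neuron. Our use of convexity is a continuous relative of this
observation. Li, Sha, Jiang, Gao and Han \cite{rad} give nearly tight Rademacher
bounds for one sparsely activated layer. They show that the input domain matters,
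and use a construction with spherical caps.

Approximation with few active units is known when an additional mechanism selects
the units. Baykal et al.\ \cite{baykal} route by locality sensitive hashing, and
approximate Lipschitz functions with a forward pass whose cost is logarithmic in
$1/\epsilon$. Dasgupta and Tosh \cite{dt} use thresholded and winner-take-all codes
on the sphere, and Wang and E \cite{we} use mixtures of experts on manifolds. In our
model all routing is done by ReLU neurons, and these are counted. The effect of
normalization on convex position was noted, for attention, in \cite{brody}. We are
not aware of an earlier geometric criterion for approximation with a bounded number
of firing neurons.

Our lower bound draws on the control metric of Nagel, Stein and Wainger \cite{nsw}
and on the cubature formulas on Wiener space of Lyons and Victoir \cite{lv}. We
prove the versions that we need.

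\section{Preliminaries}\label{sec:prelim}

\subsection{Networks and their activity}

A \emph{network of depth $L$} computes $h_0=x$, then
$h_\ell=\sigma(A_\ell(h_0,\dots,h_{\ell-1}))$ for $1\le\ell\le L$, and outputs
$N(x)=A_{L+1}(h_0,\dots,h_L)\in\R$. The maps $A_\ell$ are affine, and the layers
have arbitrary finite widths. The network is \emph{layered} if each $A_\ell$
depends only on $h_{\ell-1}$. Its \emph{size} is the number of nonzero weights and
biases.

\begin{definition}
A neuron \textbf{fires} at $x$ if its output is positive. We write $\act_\ell(x)$
for the number of neurons of layer $\ell$ that fire at $x$. The \textbf{activity}
of the network is $\act(x)=\sum_{\ell=1}^L\act_\ell(x)$.
\end{definition}

Our upper bounds use layered networks, and control the error and the activity at
every point of $\Gamma$. Our lower bounds at given depth allow skip connections,
and use only the mean error and the mean activity.

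\subsection{Convex points of a manifold}

\begin{definition}
A point $p\in M$ is \textbf{convex} if the restriction to $M$ of some affine
function on $\R^m$ has a critical point at $p$ with positive definite Hessian.
\end{definition}

Suppose that, after a rigid motion, $M$ is locally the graph
$z\mapsto(z,\gamma(z))$. Then the point above $z$ is convex if and only if the span
of the Hessians $D^2\gamma_1(z),\dots,D^2\gamma_{m-d}(z)$ contains a positive
definite matrix. In particular, the convex points form an open set.

\begin{remark}\label{rem:examples}
If $M$ lies in the unit sphere, the function $-\langle x,p\rangle$ shows that every
$p\in M$ is convex. All points are also convex for a free embedding, that is, one
whose first and second partial derivatives are linearly independent. Embeddings are
generically free when $m\ge d(d+5)/2$ \cite{gromov}. Open subsets of $\R^d$, ruled
manifolds and minimal submanifolds have no convex points. On a surface in $\R^3$
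the convex points are those of positive Gauss curvature. By the Gauss--Bonnet
theorem, every closed surface of positive genus in $\R^3$ has an open set without
convex points.
\end{remark}

\subsection{Three classical results}

\begin{theorem}[Semialgebraic choice and stratification, see \cite{bcr}]
\label{thm:semi}
Let $Z\subset\R^a\times\R^b$ be semialgebraic. Its projection to $\R^a$ is a finite
union of smooth embedded submanifolds, on each of which there is a $C^\infty$ map
to $\R^b$ whose graph lies in $Z$.
\end{theorem}

\begin{theorem}[Lov\'asz local lemma, see \cite{as}]\label{thm:lll}
Suppose that each of finitely many events has probability at most $p$, and is
mutually independent of all but at most $D$ of the others. If $ep(D+1)\le1$, then
with positive probability none of them occurs.
\end{theorem}

\begin{theorem}[Lebesgue covering theorem, see \cite{hw}]\label{thm:leb}
If finitely many relatively open sets cover an $n$-dimensional cube, and none meets
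two opposite faces, then some point lies in $n+1$ of them.
\end{theorem}

\section{Constructing networks with bounded activity}\label{sec:upper}

Fix $f\in\cH^s$, put $T=\lceil s/2\rceil$, and let $h>0$ be small with $1/h$ an
integer. The construction has three steps.
\begin{enumerate}
\item We isolate the charts of a fixed atlas (Section~\ref{sec:chart}).
\item We locate the input within its chart at resolutions $h,h^2,\dots,h^T$, using
neurons that fire only on small caps (Section~\ref{sec:locate}).
\item We merge the resulting candidates for $f(x)$ (Section~\ref{sec:merge}).
\end{enumerate}
We say that a layer \emph{provides} a quantity if that quantity is an affine
function of the layer's outputs. A quantity $t$ that is bounded on $\Gamma$ can be
carried through a layer by one neuron, as $\sigma(t+B)-B$ with $B$ large.

\subsection{Isolating a chart}\label{sec:chart}

At $p\in\Gamma$ choose orthogonal affine coordinates $\xi_1,\dots,\xi_m$ centered
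at $p$, with $z=(\xi_1,\dots,\xi_d)$ tangent to $M$. Take the unit of length so small
that $M\cap\{|\xi|_\infty<5\}$ is a graph $x=\Phi(z)$ over $(-5,5)^d$. Finitely many
of the boxes $\{|\xi|_\infty<1\}$ cover $\Gamma$. As in \cite{scc}, each chart gets a
gate
\begin{equation}\label{eq:gate}
v^0(x)=1-\sum_{j=1}^m\big(\sigma(\xi_j-1)+\sigma(-\xi_j-1)\big).
\end{equation}
Then $v^0\le1$, with equality on the unit box. If $x\in\Gamma$ and $v^0(x)>0$, then
$|\xi|_\infty<2$ and $x=\Phi(z)$.

\begin{definition}\label{def:front}
Fix for each chart a smooth function $Q$, independent of $h$, with
$D^2Q\succeq2I$ on $[-4,4]^d$. A \textbf{front end} is a layered network whose last
hidden layer provides, for each chart, $v^0$, $z$ and a quantity $\tilde Q$ such that
$|\tilde Q-Q(z)|\le h^{2T}$ whenever $x\in\Gamma$ and $v^0(x)>0$.
\end{definition}

\begin{lemma}\label{lem:front}
If all points of $\Gamma$ are convex, there is a front end with one layer and $O(1)$
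neurons.
\end{lemma}

\begin{proof}
Let $u$ be an affine function showing that $p$ is convex. Take the chart at $p$ so
small that $u\circ\Phi$ has positive definite Hessian on $[-4,4]^d$, and scale $u$
so that this Hessian is at least $2I$. Put $Q=u\circ\Phi$ and $\tilde Q=u(x)$. The
layer consists of the neurons in \eqref{eq:gate} and $m$ neurons that carry $x$.
\end{proof}

Without convexity, the network must compute a convex function itself. We use the
following variant of Yarotsky's squaring network \cite{yarotsky}.

\begin{lemma}\label{lem:square}
For integers $\ell\ge1$ and $w\ge2$, a layered network of depth $\ell$ and width
$O(w)$ approximates $t^2$ on a given bounded interval with error $O(w^{-2\ell})$. The
implied constants depend only on the interval.
\end{lemma}

\begin{proof}
By an affine change of variable, and by carrying $t$ along, it suffices to treat
$g(t)=t(1-t)$ on $[0,1]$. Let $g_w$ be the piecewise linear interpolant of $g$ at
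the points $j/w$. Let $\chi$ be the piecewise linear function with values
$0,1,0,1,\dots$ at these points. Then $g=g_w+w^{-2}g\circ\chi$, so
$\sum_{j<\ell}w^{-2j}g_w\circ\chi^{\circ j}$ is within $w^{-2\ell}/4$ of $g$. A layer
of $w$ neurons provides both $g_w$ and $\chi$, and one more neuron carries the
partial sum.
\end{proof}

\subsection{Locating the input}\label{sec:locate}

Fix a front end. In each chart define
\[
\Delta_x(y)=\tilde Q-Q(y)-\nabla Q(y)\cdot(z-y),\qquad y\in[-4,4]^d .
\]
This is smooth in $y$ and affine in $(z,\tilde Q)$. It will serve as a squared
distance from $z$ to $y$.

A \emph{digit} is a vector $a\in\mathbb Z^d$ with $|a|_\infty\le1/h$. A sequence of
digits $a_1,a_2,\dots$ defines \emph{anchors} $y_0=0$ and $y_t=y_{t-1}+h^ta_t$. Thus
$y_1\in[-1,1]^d$, and $|y_t-y_1|_\infty\le2h$ for all $t\ge1$. Given $y_1$, let $D$ be
the Taylor polynomial of $\Delta_x$ at $y_1$ of degree $2T$. Let $P$ be the Taylor
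polynomial of $f\circ\Phi$ at $y_1$ of degree $\lceil s\rceil-1$, and put
\[
F(y)=P(y)+\nabla P(y)\cdot(z-y).
\]
If $v^0(x)>0$ and $|y-y_1|_\infty\le2h$, then $|D(y)-\Delta_x(y)|=O(h^{2T+1})$.
Hence there is a constant $K$ such that, for small $h$ and all such $x$ and $y$,
\begin{equation}\label{eq:D}
|z-y|^2-2h^{2T}\le D(y)\le K|z-y|^2+2h^{2T}.
\end{equation}

Let $W(x;y_1,y)$ be the vector of coefficients of the two polynomials
$b\mapsto D(y+b)$ and $b\mapsto F(y+b)$. It has $O(1)$ coordinates, among which are
$D(y)$ and $F(y)$. For fixed $y_1$, the vector $W(x;y_1,y_1)$ is an affine function
of $(z,\tilde Q)$. Moreover
\[
W(x;y_1,y+b)=S_b\,W(x;y_1,y),
\]
where the linear map $S_b$ depends on $b$ alone. This lets all first anchors share
the same later layers.

The network stores \emph{registers} $(v,w)$, where the scalar $v$ indicates whether
the vector $w$ is meaningful. At level $0$ each chart has one register,
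$(v^0,(z,\tilde Q))$. Let $(v,w)$ be a register at level $t-1$, where $1\le t\le T$.
For each digit $a$ put $w_a=W(x;ha,ha)$ if $t=1$, and $w_a=S_{h^ta}w$ if $t>1$. In
both cases $w_a$ is an affine function of $w$. Let $D_a$ be the coordinate of $w_a$
that holds the value of $D$, and put
\[
G_a=Kd+4-h^{-2t}D_a-B(1-v).
\]
Since $\Gamma$ is compact, we can choose $B$, depending on $h$, so large that on
$\Gamma$ we have $|w_a|_\infty\le B$, and $G_a\le-1$ whenever $v\le0$. Fix an integer
$\kappa>2\sqrt{Kd+7}$. Each residue class $\mathcal C$ of digits modulo $\kappa$ gives
one register at level $t$:
\begin{equation}\label{eq:search}
v'=\sum_{a\in\mathcal C}\big(\sigma(G_a-1)-\sigma(G_a-2)\big),\qquad
w'=\sum_{a\in\mathcal C}\big(\sigma(BG_a+w_a)-\sigma(BG_a)\big).
\end{equation}
The second formula is read coordinatewise. Each level has $O(1)$ registers.

\begin{lemma}\label{lem:search}
For $x\in\Gamma$ and $1\le t\le T$, the following hold at level $t$.
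\begin{enumerate}
\item[(a)] Only $O(1)$ of the neurons in \eqref{eq:search} fire.
\item[(b)] Every register $(v',w')$ has $0\le v'\le1$. If $v'>0$, then $v^0(x)>0$ in
its chart, and $w'=W(x;y_1,y_t)$ for anchors with $|z-y_j|\le Ch^j$, $1\le j\le t$.
\item[(c)] Some register has $v'=1$ and $|z-y_t|_\infty\le h^t$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $t$. At level $0$, statement (c) holds because the unit boxes
cover $\Gamma$. All neurons belonging to a digit $a$ are silent when $G_a\le-1$. So a
parent with $v\le0$ causes no firing, and its children have $v'=0$.

Let the parent have $v>0$. Then $w_a=W(x;y_1,y)$ with $y=y_{t-1}+h^ta$. Since
$v\le1$, the inequality $G_a>-1$ and \eqref{eq:D} imply
$|z-y|^2\le(Kd+7)h^{2t}$. Two such digits differ by less than $\kappa$ in every
coordinate, so each class contains at most one. This gives (a) and $0\le v'\le1$. If
$v'>0$, that digit has $G_a>1$, so $w'=w_a$. This gives (b).

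Finally, let the parent have $v=1$ and $|z-y_{t-1}|_\infty\le h^{t-1}$. Some digit
then gives $|z-y|_\infty\le h^t$. By \eqref{eq:D} it has $G_a\ge2$, so its class has
$v'=1$.
\end{proof}

\subsection{Merging the candidate values}\label{sec:merge}

The next lemma replaces a partition of unity, and needs no multiplication.

\begin{lemma}\label{lem:merge}
Let $v_1,\dots,v_J\in[0,1]$ with $\max_jv_j=1$, and put $b_j=-1+2\sum_{i<j}v_i$. Let
$|\varphi|\le1$, and suppose that $|\varphi_j-\varphi|\le\eta$ whenever $v_j>0$. Then
\begin{equation}\label{eq:merge}
-1+\sum_{j=1}^J\big(\sigma(\varphi_j-b_j)-\sigma(\varphi_j-b_j-2v_j)\big)
\end{equation}
differs from $\varphi$ by at most $\eta\cdot\#\{j:v_j>0\}$.
\end{lemma}

\begin{proof}
The $j$th term is $1$-Lipschitz in $\varphi_j$, and vanishes identically if $v_j=0$.
If every $\varphi_j$ is replaced by $\varphi$, then \eqref{eq:merge} telescopes to
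$-1+\sigma(\varphi+1)-\sigma(\varphi-b_{J+1})$. This equals $\varphi$, because
$b_{J+1}\ge1$.
\end{proof}

\begin{proposition}\label{prop:back}
Any front end can be followed by $2T$ hidden layers, in which $O(1)$ neurons fire at
each $x\in\Gamma$, so that $|N-f|=O(h^s)$ on $\Gamma$. If the front end has $O(1)$
neurons, the whole network has size $O(h^{-d})$.
\end{proposition}

\begin{proof}
Use one layer \eqref{eq:search} for each level. Between consecutive levels insert a
layer of $O(1)$ neurons that carries the registers. Let $(v_j,w_j)$ be the registers
at level $T$, and let $\varphi_j$ be the coordinate of $w_j$ that holds the value of
$F$. If $v_j>0$, Lemma~\ref{lem:search}(b) gives
\[
\varphi_j=F(y_T)=P(z)+O(h^{2T})=f(x)+O(h^s).
\]
A last layer of $O(1)$ neurons computes \eqref{eq:merge}. Lemmas~\ref{lem:search}
and~\ref{lem:merge} give the bounds on error and activity. If the front end has
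$O(1)$ neurons, then layers of width $O(1)$ alternate with layers of width
$O(h^{-d})$, which gives the size.
\end{proof}

\section{Finding long linear pieces in the absence of convex points}
\label{sec:lower}

In this section $U$ is a nonempty open subset of $M$ with no convex point, and $\mu$
is a probability measure on $M$ that dominates a positive multiple of the volume
measure on $U$. The argument has three steps.
\begin{enumerate}
\item We find a second order equation that all affine functions satisfy on part of
$U$ (Section~\ref{sec:operator}).
\item We deduce that an affine function that changes sign is positive on a
substantial set nearby (Section~\ref{sec:osc}).
\item We charge the sign changes in each layer to its firing neurons
(Section~\ref{sec:charge}).
\end{enumerate}

\subsection{Deriving an equation for affine functions}\label{sec:operator}

Parametrize part of $U$ by $\Phi:\Omega\to U$, where $\Omega\subset\R^d$ is open and
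$\Phi(z)=(z,\gamma(z))$ up to a rigid motion. We regard functions on $M$ as functions
of $z$, and write $|A|$ for the Lebesgue measure of $A\subset\Omega$. Let $V$ be the
space of functions $u\circ\Phi$ with $u$ affine. \emph{Shrinking} $\Omega$ means
replacing it by a nonempty open subset.

\begin{lemma}\label{lem:operator}
After shrinking $\Omega$, there are smooth vector fields $X_0,\dots,X_d$ with
$|X_1|=1$, such that $\cL=X_0+\sum_{i=1}^dX_i^2$ satisfies $\cL u=0$ for all $u\in V$,
and $\cL q\ge2$.
\end{lemma}

\begin{proof}
For each $z$, the span of the matrices $D^2\gamma_j(z)$ misses the open cone of
positive definite matrices. By separation, there is a nonzero positive semidefinite
$G$ with $\tr(GD^2\gamma_j(z))=0$ for all $j$. After scaling,
$G=\sum_{i=1}^dg_ig_i^\top$ with $|g_1|=1$. These conditions form a semialgebraic
relation between $D^2\gamma(z)$ and $(g_1,\dots,g_d)$. The preimages under
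$z\mapsto D^2\gamma(z)$ of the submanifolds in Theorem~\ref{thm:semi} are finitely
many $F_\sigma$ sets that cover $\Omega$. By Baire's theorem one of them has nonempty
interior, and there the $g_i$ can be chosen smoothly.

Put $X_i=g_i\cdot\nabla$ for $i\ge1$, and let $X_0$ cancel the first order part of
$\sum_{i\ge1}X_i^2$. Then $\cL=\tr(GD^2)$, so $\cL\Phi=0$. It follows that
$\cL q=2\sum_{i\ge1}|X_i\Phi|^2\ge2$.
\end{proof}

The operator need not be elliptic, and the drift $X_0$ matters. For the surface
$(y,\,y^2+2t,\,y^3+6yt,\,y^4+12y^2t+12t^2)$ in $\R^4$, the equation is the heat
equation. We therefore give the letter $0$ the weight $\omega_0=2$, and the letters
$i\ge1$ the weight $\omega_i=1$. For a word $I=(i_1,\dots,i_p)$ we write
$X_I=X_{i_1}\cdots X_{i_p}$ and $|I|=\sum_j\omega_{i_j}$.

\begin{lemma}\label{lem:finite}
After shrinking $\Omega$, there is $n\ge2$ such that the following hold for all
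$u\in V$, with smooth coefficients that do not depend on $u$.
\begin{enumerate}
\item[(a)] For each nonempty word $I'$, $X_{I'}u$ is a linear combination of the
$X_Iu$ with $1\le|I|\le n$.
\item[(b)] For each word $I$ with $0\le|I|\le n$ and each letter $i$, there is
$p\ge0$ such that $X_i^pX_Iu$ is a linear combination of the $X_i^jX_Iu$ with $j<p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a largest family of nonempty words for which the vectors $X_I\Phi\in\R^m$ are
linearly independent at some point of $\Omega$. They remain independent near that
point. By maximality every $X_{I'}\Phi$ lies in their span there, and Cramer's rule
gives smooth coefficients. This proves (a). For (b), put $\hat\Phi=(1,\Phi)$, take the
largest $p$ for which $X_I\hat\Phi,\dots,X_i^{p-1}X_I\hat\Phi$ are independent at some
point, and argue in the same way. Only finitely many pairs $(I,i)$ occur.
\end{proof}

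We shrink once more, so that $\Omega$ is a ball, all these data are smooth near its
closure, and $X_1\langle\zeta,\Phi\rangle\ge1/2$ on $\Omega$ for some unit vector
$\zeta\in\R^m$.

\subsection{Measuring the oscillation of an affine function}\label{sec:osc}

A \emph{path} is a finite concatenation, inside $\Omega$, of flow segments
$\exp(t_jX_{i_j})$ with $t_j\in\R$. Its \emph{length} is
$\sum_j|t_j|^{1/\omega_{i_j}}$. Let $\dist(z,y)\in[0,\infty]$ be the infimum of the
lengths of paths from $z$ to $y$. It is symmetric and satisfies the triangle
inequality.

Fix concentric balls $\Omega_0\Subset\Omega_1\Subset\Omega$ and a small constant
$r_0\in(0,1)$. Paths of length at most $2r_0$ stay in $\Omega_1$ if they start in
$\Omega_0$, and are defined if they start in $\Omega_1$. The corresponding
compositions of flows change volume by a factor of at most $2$. We decrease $r_0$
finitely many times below. For $u\in V$ and $0<r\le r_0$, put
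\[
[u]_{z,r}=\max_{1\le|I|\le n}r^{|I|}|X_Iu(z)| .
\]
By Lemma~\ref{lem:finite}(a), for each word $I$ with $|I|>n$,
\begin{equation}\label{eq:tail}
r^{|I|}|X_Iu(z)|\le C_I\,r^{|I|-n}[u]_{z,r}.
\end{equation}

\begin{lemma}\label{lem:slow}
If $u\in V$ and $\dist(z,y)\le\theta r$ with $0<\theta\le1$, then
\[
C^{-1}[u]_{z,r}\le[u]_{y,r}\le C[u]_{z,r}
\qquad\text{and}\qquad|u(y)-u(z)|\le C\theta[u]_{z,r}.
\]
\end{lemma}

\begin{proof}
By the definition of $[u]$ and by \eqref{eq:tail}, the derivatives along $X_i$ of $u$
and of $r^{|I|}X_Iu$, for $1\le|I|\le n$, are at most $Cr^{-\omega_i}[u]_{\cdot,r}$ in
absolute value. A path of length at most $2\theta r$ has
$\sum_j|t_j|r^{-\omega_{i_j}}\le4\theta$. Gronwall's inequality gives the first claim,
and integration along the path gives the second.
\end{proof}

The next lemma is a mean value formula for $\cL$. Its part (a) rules out the small
caps on which Section~\ref{sec:upper} relied.

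\begin{lemma}\label{lem:cub}
There are weights $\pi_1,\dots,\pi_J\ge0$ with sum $1$ and, for each $0<r\le r_0$, maps
$\Theta_1^r,\dots,\Theta_J^r$, each a composition of flows of total length at most $r$,
such that for all $z\in\Omega_1$ and $u\in V$:
\begin{enumerate}
\item[(a)] $\max_ju(\Theta_j^rz)\ge u(z)+c[u]_{z,r}$;
\item[(b)] $\big|\sum_j\pi_ju(\Theta_j^rz)-u(z)\big|\le Cr^2[u]_{z,r}$;
\item[(c)] $\sum_j\pi_jq(\Theta_j^rz)-q(z)\ge cr^2$.
\end{enumerate}
\end{lemma}

This is proved in Appendix~\ref{app:cub}. We also need a fact about functions of one
variable, proved in Appendix~\ref{app:ode}. By Lemma~\ref{lem:finite}(b), it applies
with uniform constants to each $X_Iu$, $0\le|I|\le n$, along each flow line.

\begin{lemma}\label{lem:ode}
Let $v$ be a smooth solution of $v^{(p)}=\sum_{j<p}c_jv^{(j)}$ on an interval of
length at most $1$, where $|c_j|\le B$. There is $C=C(p,B)$ such that $v$ either
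vanishes identically or has at most $C$ zeros, and
$|\{t:|v'(t)|>\lambda|v(t)|\}|\le C/\lambda$ for all $\lambda>0$.
\end{lemma}

\subsection{Charging sign changes to firing neurons}\label{sec:charge}

Fix a network of depth $L$, possibly with skip connections, and put
$k_\ell=\E_\mu\act_\ell$. Let $\Pi_\ell(z)$ be the set of neurons in the first $\ell$
layers that fire at $z$. On a set where $\Pi_\ell$ is constant, each preactivation of
layer $\ell+1$ coincides with an element of $V$. For $\ell=L$ the same holds for the
output. Define
\[
R_\ell(z)=\min\Big\{r_0,\ \inf\{\dist(z,y):\Pi_\ell(y)\ne\Pi_\ell(z)\}\Big\}.
\]
Then $r_0=R_0\ge R_1\ge\dots\ge R_L$ and $|R_\ell(z)-R_\ell(y)|\le\dist(z,y)$. The
sets used below lie in the $\sigma$-algebra generated by projections of Borel sets, so
they are Lebesgue measurable.

\begin{proposition}\label{prop:charge}
There is a constant $\theta_0>0$ such that, for $0<\theta\le\theta_0$ and
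$1\le\ell\le L$,
\[
\big|\{z\in\Omega_0:R_\ell(z)<\theta R_{\ell-1}(z)\}\big|\le C\theta k_\ell .
\]
\end{proposition}

\begin{proof}
Let $\eta\in(0,1)$ be a small constant, chosen in Step 1, and put $\theta_0=\eta/8$.
Fix a value $\Pi$ of $\Pi_{\ell-1}$, a neuron of layer $\ell$, and an integer power
$r\le r_0/4$ of $2$. Put $\rho=8\theta r\le\eta r$. Let $u\in V$ agree with the
preactivation of the neuron on $\{\Pi_{\ell-1}=\Pi\}$. Define
\begin{align*}
A&=\{z\in\Omega_0:\ \Pi_{\ell-1}(z)=\Pi,\ 4r\le R_{\ell-1}(z)<8r,\\
&\qquad\qquad\text{the neuron fires at exactly one of $z,y$ for some $y$ with }
\dist(z,y)<\rho\},\\
Z&=\{z\in\Omega:\ \Pi_{\ell-1}(z)=\Pi,\ 2r\le R_{\ell-1}(z)\le10r,\
\text{the neuron fires at }z\}.
\end{align*}
As $\Pi$, the neuron and $r$ vary, the sets $A$ cover the set in the statement. Each
$z$ lies in at most $3\act_\ell(z)$ of the sets $Z$, and
$\int_\Omega\act_\ell\le Ck_\ell$. It therefore suffices to prove
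$|A|\le C\theta|Z|$.

Let $z\in A$. The point $y$ in the definition of $A$ also has pattern $\Pi$, so exactly
one of $u(z),u(y)$ is positive. By Lemma~\ref{lem:slow},
\begin{equation}\label{eq:small}
[u]_{z,\rho}>0\qquad\text{and}\qquad|u(z)|\le|u(z)-u(y)|\le C_1[u]_{z,\rho},
\end{equation}
for a constant $C_1\ge1$.

\emph{Step 1: points near $A$ are mapped into $Z$.} Let $z\in A$ and
$\dist(z,z')\le\eta r$. Since $[u]_{z,\rho}\le\eta[u]_{z,r}$, \eqref{eq:small} and
Lemma~\ref{lem:slow} give $[u]_{z',r}>0$ and $|u(z')|\le C\eta[u]_{z',r}$. For small
$\eta$, Lemma~\ref{lem:cub}(a) gives a $j$ with $u(\Theta_j^rz')>0$. The point
$\Theta_j^rz'$ is within distance $2r$ of $z$, so it has pattern $\Pi$ and lies in $Z$.
Thus $z'$ belongs to
\[
Z'=\Omega_1\cap\bigcup_j(\Theta_j^r)^{-1}Z,\qquad\text{and}\qquad|Z'|\le2J|Z| .
\]

\emph{Step 2: $A$ is thin along flow lines.} For $z\in A$, \eqref{eq:small} gives a
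word $I$ with $1\le|I|\le n$, $X_Iu(z)\ne0$ and $|u(z)|\le C_1\rho^{|I|}|X_Iu(z)|$.
Hence $I$ has a suffix $(i,I')$, with $I'$ possibly empty, such that
\begin{equation}\label{eq:ratio}
|X_iX_{I'}u(z)|>(2C_1\rho)^{-\omega_i}|X_{I'}u(z)| .
\end{equation}
Indeed, chaining the opposite inequalities would give $|X_Iu(z)|\le\frac12|X_Iu(z)|$.
There are $O(1)$ possible pairs $(i,I')$. Fix one, let $A'$ be the part of $A$ where
\eqref{eq:ratio} holds, and put $t_0=(\eta r)^{\omega_i}$. By Step 1,
$\exp(-tX_i)A'\subset Z'$ for $0\le t\le t_0$. Fubini's theorem and
Lemma~\ref{lem:ode} give
\begin{align*}
t_0|A'|&\le2\int_0^{t_0}|\exp(-tX_i)A'|\,dt\\
&=2\int_{Z'}\big|\{t\in[0,t_0]:\exp(tX_i)z'\in A'\}\big|\,dz'
\le C\rho^{\omega_i}|Z'| .
\end{align*}
So $|A'|\le C(\rho/(\eta r))^{\omega_i}|Z|\le C\theta|Z|$, and summing over the pairs
completes the proof.
\end{proof}

\section{Specifying the required activity}\label{sec:main}

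The next two theorems are the main results.

\begin{theorem}\label{thm:convex}
Suppose that all points of $\Gamma$ are convex, and let $s>0$. There is a constant $k$
with the following property. For every $f\in\cH^s$ and $\epsilon\in(0,1)$, some layered
network $N$ of depth $2\lceil s/2\rceil+1$ and size $O(\epsilon^{-d/s})$ satisfies
\[
|N(x)-f(x)|\le\epsilon\qquad\text{and}\qquad\act(x)\le k
\qquad\text{for all }x\in\Gamma .
\]
\end{theorem}

\begin{proof}
Combine Lemma~\ref{lem:front} and Proposition~\ref{prop:back}, with
$1/h=\lceil C\epsilon^{-1/s}\rceil$.
\end{proof}

The size is the one known for networks of bounded depth with no restriction on
activity \cite{pv}.

\begin{theorem}\label{thm:lower}
Let $U\subset M$ be a nonempty open set with no convex point. Let $\mu$ be a
probability measure on $M$ that dominates a positive multiple of volume on $U$. Let
$\mathcal N(k,L)$ be the class of networks of depth $L$ with $\E_\mu\act\le k$, with
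arbitrary widths, weights and skip connections. The following hold with constants
independent of $k\ge0$ and $L\ge1$.
\begin{enumerate}
\item[(i)] Every $N\in\mathcal N(k,L)$ has
$\|N-q\|_{L^1(\mu)}\ge c\,\big(C(1+k/L)\big)^{-2L}$.
\item[(ii)] There is $f\in\cH^s$ such that every $N\in\mathcal N(k,L)$ has
$\|N-f\|_{L^1(\mu)}\ge c\,\big(C(1+k)\big)^{-sL}$.
\item[(iii)] Every layered $N\in\mathcal N(k,L)$ has
$\|N-q\|_{L^1(\mu)}\ge c\,e^{-Ck}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the notation of Section~\ref{sec:lower}, and take $z$ uniform in $\Omega_0$.

(i) By Proposition~\ref{prop:charge},
$\Pr(R_\ell<\theta R_{\ell-1})\le C(1+k_\ell)\theta$ for all $\theta\in(0,1]$. By
induction, $R_\ell>0$ almost surely. Integrating the tail gives
$\E\log(R_{\ell-1}/R_\ell)\le\log(C(1+k_\ell))$, with a larger $C$. We sum over $\ell$
and use the concavity of the logarithm and Jensen's inequality to get
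\begin{equation}\label{eq:R2}
\E R_L^2\ge\exp(2\,\E\log R_L)\ge r_0^2\big(C(1+k/L)\big)^{-2L}.
\end{equation}

Let $r$ be an integer power of $2$, and suppose that $2r\le R_L(z)<4r$. Then $N$
agrees with a single $u\in V$ at $z$ and at all the points $\Theta_j^rz$. Put
$e=|N-q|$ and $\delta=e(z)+\sum_je(\Theta_j^rz)$. Since $q$ is Lipschitz on $\Omega$,
Lemma~\ref{lem:cub}(a) gives $[u]_{z,r}\le C(r+\delta)$. Parts (b) and (c) then give
\[
cr^2\le\delta+Cr^2(r+\delta).
\]
For small $r_0$ this implies $\delta\ge cr^2$, with a smaller $c$. Since
$r\le R_L(\Theta_j^rz)\le5r$, integration yields
\[
\int_{\Omega_0\cap\{2r\le R_L<4r\}}R_L^2\le C\int_{\Omega\cap\{r\le R_L\le5r\}}e .
\]
Each point is counted on the right for at most three values of $r$. Hence
$\E R_L^2\le C\|N-q\|_{L^1(\mu)}$, and (i) follows from \eqref{eq:R2}.

(ii) Put $\theta=1/(C(1+k))$ with $C$ large, and $\rho=r_0\theta^L$. By
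Proposition~\ref{prop:charge} and a union bound over the layers, $R_L\ge\rho$ on at
least half of $\Omega_0$. Let
\[
f(x)=c_1h^s\sin(\langle\zeta,x\rangle/h),\qquad h=c_2\rho,
\]
with small constants $c_1,c_2$. Then $f\in\cH^s$, and $f$ does not depend on the
network. If $R_L(z)\ge\rho$, then $N$ agrees with one $u\in V$ along $\exp(tX_1)z$ for
$0\le t<\rho$. By Lemma~\ref{lem:ode}, $u$ does not change sign on some subinterval of
length $c\rho$. The phase of $f$ has derivative between $1/(2h)$ and $C/h$ along this
curve. So, for small $c_2$, we have $uf\le0$ and $|f|\ge c_1h^s/2$ on a fixed fraction
of that subinterval. Thus
\[
\int_0^\rho|N-f|(\exp(tX_1)z)\,dt\ge c\rho h^s .
\]
Integrating over these $z$ gives $\int_\Omega|N-f|\ge ch^s$, which proves (ii).

(iii) The first and second derivatives of $q$ vanish almost everywhere on any level set
of $q$. Since $\cL q\ge2$, all level sets are null. The distribution of $q(z)$ thus has
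no atoms, so there is $\eta>0$ with $\Pr(|q-t|\le\eta)\le1/4$ for every $t\in\R$.
Suppose that some $k_\ell$ is below a sufficiently small constant $c_3$. Then layer
$\ell$ is silent on at least half of $\Omega_0$. A layered network is constant on that
set, so its error is at least $c$. Otherwise $L\le k/c_3$, and
$(C(1+k/L))^{2L}\le C^{2k/c_3}e^{2k}$. Now apply (i).
\end{proof}

Together, the two theorems answer the first question of the introduction.

\begin{corollary}\label{cor:dich}
Call $p\in M$ \emph{sparse} if it has a compact neighborhood $\Gamma\subset M$ such
that, for some $k$ and $L$, the networks of depth at most $L$ with $\act\le k$ on
$\Gamma$ are dense in $C(\Gamma)$. Every convex point is sparse, with $L=3$. Every
sparse point is a limit of convex points.
\end{corollary}

\begin{proof}
Convex points form an open set, multiples of functions in $\cH^1$ are dense in
$C(\Gamma)$, and scaling the output does not change the activity. So
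Theorem~\ref{thm:convex} gives the first claim. If $p$ is not a limit of convex points,
every neighborhood of $p$ contains a set $U$ as in Theorem~\ref{thm:lower}. Part (i)
then shows that $q$ is not in the closure of these networks.
\end{proof}

For the second question we need upper bounds that hold on every manifold.

\begin{theorem}\label{thm:general}
Let $\Gamma$ be arbitrary, $\ell\ge1$ and $\epsilon\in(0,1)$. Every $f\in\cH^s$ is
approximated within $\epsilon$ on $\Gamma$ by a layered network of depth $\ell+2$ with
activity $O(\ell\,\epsilon^{-1/(\alpha\ell)})$ on $\Gamma$. For $q$, depth $\ell$ and
activity $O(\ell\,\epsilon^{-1/(2\ell)})$ suffice. The constants do not depend on
$\ell$.
\end{theorem}

\begin{proof}
For $q$, apply Lemma~\ref{lem:square} to each coordinate. For $f$, a fixed multiple of
$f$ lies in $\cH^\alpha$, so we may assume that $s=\alpha$ and $T=1$. Take
$1/h=\lceil C\epsilon^{-1/\alpha}\rceil$, and $Q(z)=|z|^2$ in every chart.
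Lemma~\ref{lem:square} gives $\tilde Q$ within $h^2$, using $\ell$ layers of width
$O(h^{-1/\ell})$. Carry $x$ through these layers, and place the neurons of
\eqref{eq:gate} in the last one. This is a front end, and
Proposition~\ref{prop:back} adds two layers.
\end{proof}

\begin{corollary}\label{cor:rates}
Suppose that $\Gamma$ contains a nonempty open subset of $M$ with no convex point. Let
$k(\epsilon,L)$ be the least $k$ such that every $f\in\cH^s$ is approximated within
$\epsilon$ on $\Gamma$ by a layered network of depth $L$ with $\act\le k$ on $\Gamma$.
As $\epsilon\to0$,
\[
c_L\,\epsilon^{-\frac1{\alpha L}}\le k(\epsilon,L)\le
C_L\,\epsilon^{-\frac1{\alpha(L-2)}}\quad\text{for fixed }L\ge3,
\qquad\min_Lk(\epsilon,L)=\Theta\Big(\log\frac1\epsilon\Big).
\]
For the single target $q$, the least activity is $\Theta(\epsilon^{-1/(2L)})$ at each
fixed depth $L\ge1$, and $\Theta(\log(1/\epsilon))$ at unrestricted depth.
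\end{corollary}

\begin{proof}
A positive multiple of $q$ agrees on $\Gamma$ with a member of $\cH^s$. The lower
bounds therefore follow from Theorem~\ref{thm:lower}. The upper bounds follow from
Theorem~\ref{thm:general}, with $\ell=\lceil\log(1/\epsilon)\rceil$ for unrestricted
depth.
\end{proof}

The constant $k$ in Theorem~\ref{thm:convex} depends on the atlas and on $m$, and is
exponential in $d$. On a sphere it can be made nearly linear in $d$.

\begin{theorem}\label{thm:sphere}
\begin{enumerate}
\item[(i)] There is an absolute constant $C_0$ with the following property. Let $M$ lie
in the unit sphere of $\R^m$, and let $s\le2$. For $\epsilon\in(0,1)$, every
$f\in\cH^s$ is approximated within $\epsilon$ on $\Gamma$ by a layered network of depth
$2$ and size $O(\epsilon^{-d/s})$, with $\act\le C_0\,d\log(d+1)$ on $\Gamma$.
\item[(ii)] On $S^d\subset\R^{d+1}$, the function $f(x)=\sum_i i\,x_i^2$ is not a
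uniform limit of layered networks, of any depths, with $\act_1\le d-1$ on $S^d$.
\end{enumerate}
\end{theorem}

This is proved in Appendix~\ref{app:sphere}.

\begin{remark}
The normalization $x\mapsto(x,1)/|(x,1)|$ maps $\R^m$ diffeomorphically onto an open
hemisphere. On compact sets it changes H\"older norms by a bounded factor. If it
precedes the network, Theorems~\ref{thm:convex} and~\ref{thm:sphere}(i) therefore apply
to every $\Gamma$. For Lipschitz functions on $[0,1]^d$, this one step lowers the
required activity at depth two from $\Omega(\epsilon^{-1/2})$ to $O(d\log(d+1))$.
\end{remark}

\section{Conclusions}\label{sec:concl}

The results rest on one alternative. Either some affine function has a nondegenerate
minimum at a point of the manifold, or all affine functions satisfy a common degenerate
elliptic equation there. In the first case a single neuron can respond to a small cap,
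and a bounded number of firing neurons achieves any accuracy. If the second case holds
on an open set, a neuron that changes state must fire on a substantial region, and
extra width does not change the activity needed to approximate $|x|^2$ by more than a
constant factor at fixed depth. The criterion concerns the embedding: the Clifford
torus in $S^3$ belongs to the first case, and every torus in $\R^3$ to the second.

These are statements about representation. They do not say which networks training
finds, and a count of firing neurons omits the cost of finding out which neurons fire.
They also assume that the data lie on the manifold. A full-dimensional thickening of
any manifold falls under Theorem~\ref{thm:lower} unless it is normalized.

Three points remain open. We have not classified the boundary points of the set of
convex points. For the full class $\cH^s$, the exponents in Corollary~\ref{cor:rates}
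differ by two layers. Finally, the two parts of Theorem~\ref{thm:sphere} differ by a
factor of order $\log d$.

\appendix

\section{Proof of Lemma~\ref{lem:cub}}\label{app:cub}

Let $\mathcal A$ be the free associative real algebra on $e_0,\dots,e_d$, modulo all
words of weight greater than $n+1$. Write $e_I=e_{i_1}\cdots e_{i_p}$, and let
$\mathcal A^+$ be the span of the nonempty words. The affine space $1+\mathcal A^+$ is a
Lie group under multiplication. Let $\mathcal G$ be its subgroup of finite products
\begin{equation}\label{eq:product}
S=\exp(t_1e_{i_1})\cdots\exp(t_pe_{i_p}),\qquad t_j\in\R,
\end{equation}
and put $\Lambda=e_0+\sum_{i\ge1}e_i^2$. As in \cite{lv}, we write an expected signature
of Brownian motion as a convex combination. We need in addition that it is an interior
point, and for this reason we average over time.

\begin{proposition}\label{prop:interior}
The point $\beta_0=\int_0^1\exp(t\Lambda)\,dt$ lies in the interior of the convex hull
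of $\mathcal G$, relative to $1+\mathcal A^+$.
\end{proposition}

\begin{proof}
Otherwise there is a nonzero linear functional $\lambda$ on $\mathcal A$ with
$\lambda(1)=0$ and $\lambda\le\lambda(\beta_0)$ on $\mathcal G$. Let $B^1,\dots,B^d$ be
independent Brownian motions. Let $S_t$ solve, with $S_0=1$,
\[
dS_t=S_te_0\,dt+\sqrt2\sum_{i\ge1}S_te_i\circ dB_t^i
=S_t\Lambda\,dt+\sqrt2\sum_{i\ge1}S_te_i\,dB_t^i ,
\]
in Stratonovich and It\^o form respectively. The closure of $\mathcal G$ is a closed Lie
subgroup, and the vector fields $S\mapsto Se_i$ are tangent to it. So $S_t$ stays in this
closure, and $\lambda(S_t)\le\lambda(\beta_0)$. On the other hand
$\E S_t=\exp(t\Lambda)$, so $\int_0^1\E\lambda(S_t)\,dt=\lambda(\beta_0)$. By
continuity, $\lambda(S_t)$ is almost surely constant on $[0,1]$, and its value is
$\lambda(S_0)=0$.

Call a functional \emph{null} if it almost surely vanishes at $S_t$ for all $t\in[0,1]$.
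If $\lambda'$ is null, then the martingale part and the drift of $\lambda'(S_t)$ both
vanish. So $\lambda'(\cdot\,e_i)$, for $i\ge1$, and $\lambda'(\cdot\,\Lambda)$ are null.
Repeating the argument shows that $\lambda'(\cdot\,e_i^2)$ is null, and hence so is
$\lambda'(\cdot\,e_0)$. By induction $\lambda(\cdot\,e_I)$ is null for every word $I$.
Taking $t=0$ gives $\lambda=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cub}]
By Proposition~\ref{prop:interior}, $\beta_0$ is interior to the convex hull of finitely
many products \eqref{eq:product}. Apply the automorphism
$e_i\mapsto\delta^{\omega_i}e_i$, with $\delta>0$ small. We obtain products
$S^1,\dots,S^J$, each with $\sum_j|t_j|^{1/\omega_{i_j}}\le1$, whose convex hull contains
\[
\beta=1+\frac{\delta^2}{2}\Lambda+\frac{\delta^4}{6}\Lambda^2+\cdots
\]
in its interior. Write $\beta=\sum_j\pi_jS^j$ as a convex combination. To a product
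\eqref{eq:product} associate the map $\Theta^r$ that flows first along $X_{i_1}$ for time
$t_1r^{\omega_{i_1}}$, then along $X_{i_2}$ for time $t_2r^{\omega_{i_2}}$, and so on.
This defines $\Theta_1^r,\dots,\Theta_J^r$.

For a smooth function $g$, define a functional on $\mathcal A$ by
$\lambda_g(e_I)=r^{|I|}X_Ig(z)$ for $0\le|I|\le n+1$. Apply Taylor's formula along each
segment of the path, starting with the last, and stop each expansion when the total
weight exceeds $n+1$. This gives
\begin{equation}\label{eq:taylor}
|g(\Theta_j^rz)-\lambda_g(S^j)|\le
C\max_{n+2\le|I|\le n+3}\ \sup_y\ r^{|I|}|X_Ig(y)|,
\end{equation}
where $y$ ranges over the path.

For $g=u\in V$, the right side of \eqref{eq:taylor} is at most $Cr^2[u]_{z,r}$, by
\eqref{eq:tail} and Lemma~\ref{lem:slow}. Also $\lambda_u(\beta)=u(z)$, because
$\cL u=0$. This proves (b). The convex hull of the $S^j$ contains $\beta\pm ce_I$ for
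every word with $1\le|I|\le n$, so
\[
\max_j\lambda_u(S^j)\ge u(z)+c[u]_{z,r}.
\]
For small $r_0$ the remainder is less than half of the last term, which proves (a). For
$g=q$ the remainder is $O(r^4)$, and
$\lambda_q(\beta)=q(z)+\frac12\delta^2r^2\cL q(z)+O(r^4)$. Since $\cL q\ge2$, (c) follows
for small $r_0$.
\end{proof}

\section{Proof of Lemma~\ref{lem:ode}}\label{app:ode}

We may assume that $v\not\equiv0$. By Gronwall's inequality we can scale $v$ so that
$c\le\max_{j<p}|v^{(j)}|\le C$ on the whole interval. Then $|v^{(p)}|\le C$ as well. So
the interval splits into at most $C$ pieces, on each of which $|v^{(j)}|\ge c/2$ for some
$j<p$. Fix such a piece. By Rolle's theorem $v$ has at most $j$ zeros on it, which proves
the first claim.

If $j=0$, then $|v'|\le C|v|$ on the piece. The set in question is then empty for
$\lambda\ge C$, and has measure at most $1\le C/\lambda$ otherwise.

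If $j\ge1$, then $v'$ has at most $j-1$ zeros on the piece. Let $t$ be at distance
$\delta>0$ from the set consisting of the endpoints and the zeros of $v$ and $v'$. On one
of the two intervals of length $\delta$ with endpoint $t$ we have $|v|\le|v(t)|$; call it
$E$. The $j$th divided difference of $v$ at equally spaced points of $E$ equals a value
of $v^{(j)}/j!$, which gives $\delta^j\le C|v(t)|$. The Taylor polynomial of $v$ at $t$ of
degree $j$ is within $C\delta^j$ of $v$ on $E$, so it is bounded there by $C|v(t)|$. By
Markov's inequality for polynomials, $\delta|v'(t)|\le C|v(t)|$. Therefore
$|v'(t)|>\lambda|v(t)|$ only within distance $C/\lambda$ of one of at most $2p+2$ points.
\qed

\section{Proof of Theorem~\ref{thm:sphere}}\label{app:sphere}

We first adapt to manifolds the coverings of low multiplicity of Erd\H{o}s and Rogers
\cite{er}, using the local lemma as in \cite{fk}.

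\begin{proposition}\label{prop:cover}
For small $h$ there is a set $\mathcal P\subset M$ of $O(h^{-d})$ points with the
following properties. Each $x\in\Gamma$ has at least one point of $\mathcal P$ within
distance $h$, and at most $C_2\,d\log(d+1)$ within distance $(1+2/d)h$, where $C_2$ is
absolute. Each point of $\mathcal P$ has $O(1)$ others within distance $6h$.
\end{proposition}

\begin{proof}
Let $b_d$ be the volume of the unit ball of $\R^d$. For small $h$, $x\in\Gamma$ and
$t\le20h$, the volume of $M\cap B(x,t)$ lies between $b_dt^d/2$ and $2b_dt^d$. Let
$\mathcal Y$ be a maximal $h/(2d)$-separated subset of $\Gamma$. Take a Poisson process on
$M$ with intensity $\lambda/(b_dh^d)$. Call $y\in\mathcal Y$ \emph{bad} if
$B(y,(1-\frac1{2d})h)$ contains no point of the process, or if $B(y,(1+\frac3d)h)$
contains more than $100\lambda$ points. The two counts have means at least $\lambda/4$
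and at most $2e^3\lambda$. So $y$ is bad with probability at most $2e^{-\lambda/4}$.

This event is independent of the events at all points of $\mathcal Y$ farther than $8h$
from $y$. By comparing volumes, at most $4(36d)^d$ points of $\mathcal Y$ are within $8h$
of $y$. If $\lambda$ is a large absolute multiple of $d\log(d+1)$, Theorem~\ref{thm:lll}
gives an outcome with no bad point. Let $\mathcal P$ consist of its points within distance
$h$ of $\mathcal Y$. The bounds for $x\in\Gamma$ follow by passing to a point of
$\mathcal Y$ within distance $h/(2d)$. The other two bounds hold because $\mathcal Y$ has
$O(h^{-d})$ points, and $O(1)$ points in any ball of radius $7h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sphere}(i)]
For $p\in\mathcal P$, the function
\[
G_p(x)=3+d\big(1-|x-p|^2/h^2\big)
\]
is affine on the unit sphere. It is at least $3$ if $|x-p|\le h$, and at most $-1$ if
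$|x-p|\ge(1+2/d)h$. Let $P_p$ be the Taylor polynomial of $f$ at $p$ of degree
$\lceil s\rceil-1\le1$, and let $B$ bound all $|P_p|$ on $\Gamma$. With five neurons for
each $p$, the first layer provides
\begin{gather*}
g_p=\sigma(G_p-1)-\sigma(G_p-2),\qquad v_p=\sigma(G_p-2)-\sigma(G_p-3),\\
\varphi_p=\sigma(BG_p+P_p)-\sigma(BG_p).
\end{gather*}
Order $\mathcal P$, and put $b_p=-1+2\sum v_{p'}$, where the sum is over $p'<p$ with
$|p'-p|\le6h$. The output is
\[
N=-1+\sum_{p\in\mathcal P}
\big(\sigma(\varphi_p-b_p+g_p-1)-\sigma(\varphi_p-b_p-2v_p+g_p-1)\big).
\]

If $G_p\le-1$, the five first-layer neurons of $p$ are silent. Then
$\varphi_p=g_p=v_p=0$ and $b_p\ge-1$, so its two second-layer neurons are silent too. Thus
$\act\le7C_2\,d\log(d+1)$ on $\Gamma$. Every hidden neuron has $O(1)$ inputs, so the size
is $O(h^{-d})$.

The term of $p$ vanishes if $v_p=0$. If $v_p>0$, then $g_p=1$ and
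$\varphi_p=P_p(x)=f(x)+O(h^s)$. In that case every $p'$ with $v_{p'}>0$ is within $6h$ of
$p$, so the restriction in the sum defining $b_p$ has no effect. Hence $N$ equals
\eqref{eq:merge}. Some $v_p$ equals $1$, so Lemma~\ref{lem:merge} gives $|N-f|=O(h^s)$.
Take $h=c\,\epsilon^{1/s}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sphere}(ii)]
Suppose that such networks $N_n$ converge uniformly to $f$. A first-layer neuron fires on
an open cap, possibly empty or the whole sphere. Let $j\le d-1$ be the largest integer for
which there is a nonempty open set $U\subset S^d$ such that infinitely many $N_n$ have $j$
first-layer neurons firing on all of $U$. Pass to these $n$, and fix a nonempty open set
$U'\Subset U$.

The largest diameter of the other caps that meet $U'$ tends to $0$. Otherwise infinitely
many $N_n$ would have a further cap containing a ball of fixed radius inside $U$. Along a
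subsequence these balls share an open set, contrary to the maximality of $j$.

Let $E_n$ be a $j$-dimensional subspace that contains the weight vectors of the $j$
neurons. Passing to a subsequence, we may write $E_n=O_nE$ with orthogonal matrices
$O_n\to I$. Since $\dim E^\perp\ge2$, there is a nonzero skew-symmetric matrix $A$ that
vanishes on $E$. Put $D=\operatorname{diag}(1,\dots,d+1)$. The derivative of $f$ along the
vector field $Ax$ is $x^\top(DA-AD)x$. This quadratic form is nonzero, so it does not
vanish identically on $U'$. Hence there are points $p$ and $p'=e^{tA}p$ in $U'$ with
$f(p)\ne f(p')$.

These two points have the same projection to $E$. The points of $S^d$ with this projection
form a sphere $\Sigma$ of dimension $d-j$. Choose small closed topological $(d-j)$-cubes
$K,K'\subset\Sigma\cap U'$ around $p$ and $p'$, with $f(K)\cap f(K')=\emptyset$. For large
$n$, the cubes $O_nK$ and $O_nK'$ lie in $U'$. At most $d-1-j$ of the small caps contain
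any one point of $U'$. By Theorem~\ref{thm:leb}, for large $n$ they cover neither cube.
Take an uncovered point in each. These points have the same projection to $E_n$, so the
first layer, and hence $N_n$, takes the same value at both. But the values of $f$ at the
two points stay a fixed distance apart. This contradicts uniform convergence.
\end{proof}

\end{document}
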